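\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cs}{c_{\mathrm{small}}}
\newcommand{\cl}{c_{\mathrm{large}}}
\newcommand{\ce}{c_{\mathrm{eff}}}
\newcommand{\Lon}{L_{\mathrm{on}}}
\newcommand{\Loff}{L_{\mathrm{off}}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Csc}{C_{\mathrm{sc}}}

\title{\bf A Short Proof of Two-phase Convergence and Logarithmic Regret for Adaptive Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Iterative Hard Thresholding (AIHT) is an online method of Zhou and Lin for sparse quantile regression. Their main theorem gives two-phase convergence under local conditions on the trajectory, and it is accompanied by a cone-invariance theorem and a logarithmic regret bound. We give short, self-contained proofs of all three under the same conditions. The argument follows one number, the squared error divided by the step size. This number cannot increase while it is above a fixed level, which gives the rate, and its decrease pays for the regret. The same lemma serves both phases. Cone invariance becomes the triangle inequality in a suitable norm. The proof also improves the refinement-phase rate from $O((\log t)/t)$ to $O(1/t)$.
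\end{abstract}

\section{Introduction}

When regression data arrive as a stream and the predictors are numerous, an estimator has to be cheap to update and has to stay sparse. Suppose that the observations follow
\begin{equation}\label{eq:model}
Y_t=X_t^\top\beta^\ast+\varepsilon_t,\qquad t=1,2,\dots,
\end{equation}
where $\beta^\ast\in\mathbb R^p$ has $s_0\ll p$ nonzero entries. If the noise is heavy-tailed or heterogeneous, it is natural to fit a conditional quantile, at a level $\tau\in(0,1)$, with the check loss $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$ \citep{koenker}. Online subgradient descent has regret $O(\sqrt T)$ for convex losses \citep{zinkevich} and $O(\log T)$ for strongly convex ones \citep{hazan}. For the check loss its convergence passes through two phases \citep{shen}, and sparsity can be imposed by truncating the iterate from time to time \citep{langford}.

\citet{zhoulin} combine these ingredients in AIHT. Their main result (their Theorem~8) says that, in a local regime reached after burn-in, the error contracts from epoch to epoch in Phase~I, up to a tolerance, and the squared error is $O((\log t)/t)$ in Phase~II. Their Theorem~7 keeps the iterates in a sparse cone, and their Theorem~9 bounds the regret. We know of no other proof of these results. For the cone, their proof uses a recursion for a ratio of norms and then a separate estimate of the radius. It goes on to three different weighted summations, one for the Phase~II rate, one for the Phase~II regret and one for the Phase~I regret.

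The standard tools do not merge these steps. The induction of \citet{nemirovski} and \citet[Lemma~1]{rakhlin} gives a $1/t$ rate, as does the lemma of \citet{chung}; see \citet[Lemma~2.4]{jiang} for a non-asymptotic form. These arguments substitute a bound into a recursion, so they need steps small enough for the contraction factor to be nonnegative, and they leave the regret to a second argument. The closest short analysis is that of \citet[Section~3]{lacoste}. There a single telescoping sum bounds both the regret and the error, but with a logarithm in the error. The logarithm is then removed by changing the step size and reweighting the losses.

This paper makes two simplifications. First, one inequality for the normalized error $\|\beta_{t+1}-\beta^\ast\|_2^2/\eta_t$, where $\eta_t$ is the step size, replaces the three summations. The Phase~II rate is read off from the sign of an increment, with no sum or product to estimate and no restriction on the size of the steps. It comes out as $O(1/t)$. Second, one application of ``distance is at most speed times time'' replaces the ratio recursion and the radius estimate.

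The devices themselves are classical, and our contribution is the way they are combined. The normalized error is the quantity that telescopes in \citet{hazan}. Trapping a normalized sequence below a level is a standard way to prove Chung's lemma; see \citet[Lemma~1]{renlund} and, recently, \citet[Lemma~9]{tatarenko}. The cone argument is the usual a priori bound on Euler polygons in the Cauchy--Peano existence theorem. Our starting inequalities \eqref{eq:step} and \eqref{eq:drift}, and the epochwise contraction that follows from them, are as in \citet{zhoulin}; we reprove them.

\section{Methodology}

\subsection{Notation and preliminaries}

Write $S=\supp(\beta^\ast)$. The map $P_A$ sets to zero the coordinates outside $A$, and $H_s$ sets to zero all but $s$ coordinates of largest magnitude, where $s\ge s_0$. For a window length $W$, let $\mathcal I_t=\{\max(1,t-W+1),\dots,t\}$. The window loss and its subgradient are
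\[
Q_t(\beta)=\frac1{|\mathcal I_t|}\sum_{i\in\mathcal I_t}\rho_\tau(Y_i-X_i^\top\beta),
\qquad
\bar g_t(\beta)=-\frac1{|\mathcal I_t|}\sum_{i\in\mathcal I_t}X_i\bigl(\tau-\mathbf 1\{Y_i\le X_i^\top\beta\}\bigr).
\]
For the iterates $\beta_t$ we use the abbreviations
\[
\Delta_t=\beta_t-\beta^\ast,\qquad e_t=\|\Delta_t\|_2^2,\qquad r_t=Q_t(\beta_t)-Q_t(\beta^\ast).
\]

\subsection{Adaptive Iterative Hard Thresholding}

The algorithm starts at $\beta_1=0$ and divides time into epochs $\mathcal T_j=\{\tau_j,\dots,\tau_{j+1}-1\}$. The candidate set $A_j$ consists of $\supp(\beta_{\tau_j})$ and the $m$ other coordinates at which $|\bar g_{\tau_j}(\beta_{\tau_j})|$ is largest. For $t\in\mathcal T_j$,
\[
d_t=P_{A_j}\bar g_t(\beta_t),\qquad
\widetilde\beta_{t+1}=\beta_t-\eta_td_t,\qquad
\beta_{t+1}=\begin{cases}\widetilde\beta_{t+1},&t+1<\tau_{j+1},\\ H_s(\widetilde\beta_{t+1}),&t+1=\tau_{j+1}.\end{cases}
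\]
In particular $\supp(\beta_t)\subseteq A_j$ throughout the epoch. The mass of the epoch is $B_j=\sum_{t\in\mathcal T_j}\eta_t$. A diagnostic selects a transition time $T_0\ge1$, and
\[
\eta_t=\frac{\alpha_1}{\sqrt{t+b_1}}\quad(t\le T_0,\ \text{Phase I}),
\qquad
\eta_t=\frac1{\ce(t+b_2)}\quad(t>T_0,\ \text{Phase II}),
\]
with $\alpha_1,\ce>0$ and $b_1,b_2\ge0$. The results below hold whatever rule selects $T_0$ and the epoch lengths.

\subsection{The normalized error}

The two schedules share one property. If $\mu\ge\ce$ is the curvature constant, then, apart from a bounded number of initial rounds and the transition itself,
\begin{equation}\label{eq:slow}
0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\mu .
\end{equation}
Under \eqref{eq:slow}, the normalized error $V_{t+1}=e_{t+1}/\eta_t$ turns out to satisfy
\[
V_{t+1}-V_t\le\min\Bigl\{\eta_t\bigl(K-\tfrac\mu2V_t\bigr),\ G^2\eta_t-2r_t\Bigr\}
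\]
for the constants $K$ and $G$ defined below. The first entry keeps $V_t$ bounded, so that $e_t=O(\eta_t)$. The second bounds the regret. Lemma~\ref{lem:potential} in the Appendix makes this precise.

\section{Main Theory}

We list the hypotheses and then state the three theorems. All proofs are in the Appendix, and they use no outside result.

\subsection{Assumptions and local curvature}

Fix constants $0<\cs<\cl$, $0<\Rin<R$, $\Csc\ge0$ and $\zeta,\mu,G,\Lon,\Loff>0$. Put $K=\Csc+G^2$ and
\[
D(v)=\|v_S\|_1+\zeta,\qquad
\Gamma(c)=\{v:\|v_{S^c}\|_1\le cD(v)\},\qquad
\Omega=\{v\in\Gamma(\cl):\|v\|_2\le R\}.
\]
Burn-in ends at time $t_0=\tau_{J_0}$. Every epoch $j\ge J_0$ satisfies the next two conditions.
\begin{description}
\item[(L1)] \emph{Starting point and mass.} $\Delta_{\tau_j}\in\Gamma(\cs)$, $\|\Delta_{\tau_j}\|_2\le\Rin$, and
\[
B_j\le\min\left\{\frac{\cl-\cs}{2(\Loff+\cl\Lon)},\ \frac{R-\Rin}{(\Loff+\Lon)(\sqrt{s_0}R+\zeta)}\right\}.
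\]
\item[(L2)] \emph{Support.} $S\subseteq A_j$ and $S\subseteq\supp H_s(\widetilde\beta_{\tau_{j+1}})$.
\end{description}
The remaining conditions hold at every $t\ge t_0$ for which $\Delta_t\in\Omega$.
\begin{description}
\item[(L3)] \emph{Leakage.} $\|d_{t,S^c}\|_1\le\Loff D(\Delta_t)$ and $\|d_{t,S}\|_1\le\Lon D(\Delta_t)$.
\item[(L4)] \emph{Direction, curvature and score.} $\|d_t\|_2\le G$, and
\[
\langle\bar g_t(\beta_t)-\bar g_t(\beta^\ast),\Delta_t\rangle\ge\mu e_t,
\qquad
-2\eta_t\langle\bar g_t(\beta^\ast),\Delta_t\rangle\le\tfrac\mu2\eta_te_t+\Csc\eta_t^2 .
\]
\item[(L5)] \emph{Curvature of the loss.} $r_t\le\langle\bar g_t(\beta_t),\Delta_t\rangle-\frac\mu2e_t$.
\end{description}

Each condition is part of the post-burn-in setup of \citet[Section~3.1]{zhoulin}, where $\zeta$ and $G$ are written $\zeta_W$ and $G_{\bar s}$. Their theorems are stated on the event that this setup holds, and so are ours. We make no claim about the probability of that event. On it the argument is deterministic, so their distributional assumptions (A1)--(A4) play no further part. Their condition $\eta_t\Lon\le1/2$ is not used either. If the conditions hold only up to a horizon $T$, the conclusions hold up to $T$ with the same constants.

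As in their proofs, we take $t_0\le T_0+1$, so that Phase~II lies in the local regime. The last paragraph of the Appendix covers the other case.

\subsection{Gradient control and cone invariance}

\begin{theorem}[Cone invariance]\label{thm:cone}
Assume \textnormal{(L1)} and \textnormal{(L3)}. Then $\Delta_t\in\Omega$ and $\widetilde\beta_{t+1}-\beta^\ast\in\Omega$ for all $t\ge t_0$.
\end{theorem}

\paragraph{Remarks.}
This is Theorem~7 of \citet{zhoulin}, with the same budget for $B_j$. There is a norm whose unit ball around $\Delta_{\tau_j}$ lies in $\Omega$, and inside this ball the iterate moves at speed at most $1/B_j$. An epoch of mass $B_j$ is therefore too short for it to leave. The only later use of the theorem is to make (L4), (L5) and $e_t\le R^2$ available at every $t\ge t_0$.

\subsection{Convergence analysis}

\begin{theorem}[Two-phase convergence]\label{thm:main}
Assume \textnormal{(L1)--(L4)}.

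\medskip\noindent\textbf{Phase I.} Every epoch $j\ge J_0$ satisfies
\begin{equation}\label{eq:phase1}
\|\Delta_{\tau_{j+1}}\|_2^2\le\exp(-\mu B_j)\,\|\Delta_{\tau_j}\|_2^2+K\sum_{t\in\mathcal T_j}\eta_t^2 .
\end{equation}
If $B_j\ge B_{\min}>0$ and $\lambda=\exp(-\mu B_{\min}/2)<1$, then
\begin{equation}\label{eq:phase1norm}
\|\Delta_{\tau_{j+1}}\|_2\le\lambda\|\Delta_{\tau_j}\|_2+\Bigl(K\sum_{t\in\mathcal T_j}\eta_t^2\Bigr)^{1/2}.
\end{equation}

\noindent\textbf{Phase II.} If $\ce\le\mu$, then for all $t\ge T_0+1$,
\begin{equation}\label{eq:phase2}
\|\Delta_t\|_2^2\le\frac{2M}{\ce(t+b_2)},
\qquad
M=\max\Bigl\{\frac{R^2}{\eta_{T_0+1}},\ \frac{2K}\mu+K\eta_{T_0+1}\Bigr\}.
\end{equation}
\end{theorem}

\paragraph{Remarks.}
Since $\log(t+b_2)\ge\log2$, the bound \eqref{eq:phase2} implies the rate $C\log(t+b_2)/(t+b_2)$. Theorem~8 of \citet{zhoulin} thus follows with $C=\max\{K,\sqrt K,2M/(\ce\log2)\}$ and the same $\mu$, over the whole range $0<\ce\le\mu$. As in their proof, the Phase~II constant depends on $T_0$. Their theorem takes cone invariance as a hypothesis, so the subsection ``Convergence'' of the Appendix is by itself a complete proof of it.

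\subsection{Regret analysis}

Let $\mathcal R_T=\sum_{t=1}^Tr_t$, and let $C_{\mathrm{burn}}=\sum_{t<t_0}\max(r_t,0)$ be the cost of burn-in.

\begin{theorem}[Sliding-window regret]\label{thm:regret}
Assume \textnormal{(L1)--(L5)} and $\ce\le\mu$. For all $T\ge T_0+1$,
\[
\mathcal R_T\le C'\sqrt{T_0}+C_{\mathrm{burn}}+\frac{G^2}{2\ce}\log\Bigl(\frac{T+b_2}{T_0+1+b_2}\Bigr),
\]
where $C'$ depends only on $t_0,\mu,R,G,\Csc$ and the step-size parameters $\alpha_1,b_1,\ce,b_2$.
\end{theorem}

\paragraph{Remarks.}
This is Theorem~9 of \citet{zhoulin}, with the same coefficient of the logarithm. Entering Phase~II costs a boundary term of order $T_0\,e_{T_0+1}$. Their proof records only that this term is finite, and the bound $e_{T_0+1}\le R^2$ would make it $O(T_0)$. The stated order $\sqrt{T_0}$ needs $e_{T_0+1}=O(T_0^{-1/2})$. Here that estimate requires no extra work, because Lemma~\ref{lem:potential} applies to Phase~I as well.

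\section{Conclusion}

The local theory of AIHT rests on two facts. An epoch of limited mass cannot carry the iterate out of a ball contained in the sparse cone. Inside the cone, the squared error divided by the step size stays bounded and pays for the regret. Neither fact uses the form of the check loss, so the theorems hold for any loss satisfying (L1)--(L5). When a statistical model yields those conditions, and for how long, is a separate question that we have not addressed.

\appendix
\section{Theoretical Proofs}

\subsection*{Cone invariance}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Fix $j\ge J_0$. Put $x=\Delta_{\tau_j}$ and $\gamma=\cl-\cs$, and define the norm
\[
N(v)=\max\left\{\frac{\|v_{S^c}\|_1+\cl\|v_S\|_1}{\gamma D(x)},\ \frac{\|v\|_2}{R-\Rin}\right\}.
\]
Suppose $N(v)\le1$. By (L1), $\|x+v\|_2\le R$ and
\[
\|(x+v)_{S^c}\|_1-\cl D(x+v)\le-\gamma D(x)+\|v_{S^c}\|_1+\cl\|v_S\|_1\le0,
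\]
so $x+v\in\Omega$. Also $\|v_S\|_1\le D(x)$, so $D(x+v)\le\min\{2D(x),\sqrt{s_0}R+\zeta\}$. Hence, whenever $N(\Delta_t-x)\le1$, conditions (L3) and (L1) give
\[
N(d_t)\le\max\left\{\frac{2(\Loff+\cl\Lon)}\gamma,\ \frac{(\Loff+\Lon)(\sqrt{s_0}R+\zeta)}{R-\Rin}\right\}\le\frac1{B_j}.
\]
By induction on $t\in\mathcal T_j$, we get $N(\widetilde\beta_{t+1}-\beta_{\tau_j})\le\sum_{u=\tau_j}^t\eta_u/B_j\le1$. Thus every error in the epoch, including the last one before thresholding, lies in $\Omega$.
\end{proof}

\subsection*{Convergence}

Assume (L1)--(L4), and let $t\in\mathcal T_j$ with $j\ge J_0$. By Theorem~\ref{thm:cone}, $\Delta_t\in\Omega$. By (L2), $\Delta_t$ is supported on $A_j$, so the number $h_t=\langle\bar g_t(\beta_t),\Delta_t\rangle$ equals $\langle d_t,\Delta_t\rangle$. Also by (L2), thresholding erases only coordinates at which $\beta^\ast$ vanishes, which cannot increase the error. Therefore
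\begin{equation}\label{eq:step}
e_{t+1}\le\|\Delta_t-\eta_td_t\|_2^2\le e_t-2\eta_th_t+G^2\eta_t^2 .
\end{equation}
The two displayed inequalities of (L4) combine to give
\begin{equation}\label{eq:drift}
2h_t\ge\tfrac32\mu e_t-\Csc\eta_t .
\end{equation}

\begin{lemma}[Normalized error]\label{lem:potential}
Let $t_0\le a\le n$, and suppose that \eqref{eq:slow} holds for $a<t\le n$. Put $V_a=e_a/\eta_a$, and $V_{t+1}=e_{t+1}/\eta_t$ for $a\le t\le n$. Then:
\begin{enumerate}
\item[\textnormal{(i)}] $V_t\le\max\{V_a,\ 2K/\mu+K\eta_a\}$ for $a\le t\le n+1$;
\item[\textnormal{(ii)}] if \textnormal{(L5)} also holds, $2\sum_{t=a}^nr_t\le V_a+G^2\sum_{t=a}^n\eta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\le t\le n$ we have $V_t\le e_t/\eta_t\le V_t+\mu e_t$, by \eqref{eq:slow} if $t>a$ and by definition if $t=a$. Dividing \eqref{eq:step} by $\eta_t$ therefore gives
\begin{equation}\label{eq:master}
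V_{t+1}-V_t\le\mu e_t-2h_t+G^2\eta_t .
\end{equation}
By \eqref{eq:drift}, the right side is at most $K\eta_t-\frac\mu2e_t\le\eta_t(K-\frac\mu2V_t)$. So $V_t$ can increase only when it is below $2K/\mu$, and then by at most $K\eta_a$. This proves (i). By (L5), the right side of \eqref{eq:master} is also at most $G^2\eta_t-2r_t$. Summing and using $V_{n+1}\ge0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:step} and \eqref{eq:drift}, $e_{t+1}\le\exp(-\mu\eta_t)e_t+K\eta_t^2$. The factors lie in $(0,1)$, so applying this along $\mathcal T_j$ gives \eqref{eq:phase1}. Taking square roots gives \eqref{eq:phase1norm}.

In Phase~II the increments of $1/\eta_t$ equal $\ce\le\mu$. Lemma~\ref{lem:potential}(i) with $a=T_0+1$ gives $e_a\le M\eta_a$, and $e_t\le M\eta_{t-1}\le2M\eta_t$ for $t>a$. This is \eqref{eq:phase2}.
\end{proof}

\subsection*{Regret bound}

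\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We apply Lemma~\ref{lem:potential} once in each phase. Let $t_1=\max\{t_0,\lceil(2\alpha_1\mu)^{-2}\rceil\}$. For $t_1<t\le T_0$,
\[
0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac1{2\alpha_1\sqrt{t_1}}\le\mu .
\]
Every round $t\ge t_0$ has $e_t\le R^2$ and $r_t\le\langle d_t,\Delta_t\rangle\le GR$. Use these bounds up to time $t_1$, and both parts of the lemma on $[t_1,T_0]$, where $\sum\eta_t\le2\alpha_1\sqrt{T_0}$. This gives
\begin{equation}\label{eq:discovery}
\sum_{t=t_0}^{T_0}r_t\le C_1\sqrt{T_0},\qquad e_{T_0+1}\le\frac{C_1}{\sqrt{T_0}},
\end{equation}
with $C_1$ depending only on the quantities allowed for $C'$. If $T_0<t_1$, the two crude bounds alone give \eqref{eq:discovery}.

Part (ii) of the lemma on $[T_0+1,T]$, with the terms $\eta_t$ after the first bounded by an integral, gives
\[
\sum_{t=T_0+1}^Tr_t\le\frac{\ce(T_0+1+b_2)}2\,e_{T_0+1}+\frac{G^2}{2\ce}\left\{\frac1{T_0+1+b_2}+\log\frac{T+b_2}{T_0+1+b_2}\right\}.
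\]
By \eqref{eq:discovery}, the terms other than the logarithm are $O(\sqrt{T_0})$. Adding the Phase~I sum and $C_{\mathrm{burn}}$ completes the proof.
\end{proof}

Finally, suppose that burn-in outlasts Phase~I, so that $t_0>T_0+1$. Then apply Lemma~\ref{lem:potential} once, with $a=t_0$. Part (i) gives \eqref{eq:phase2} for $t\ge t_0$, with $\eta_{t_0}$ in place of $\eta_{T_0+1}$ in $M$, and enlarging $M$ covers the finitely many burn-in iterates. Part (ii) gives Theorem~\ref{thm:regret} with $R^2/(2\eta_{t_0})$ added to $C_{\mathrm{burn}}$.

\end{document}
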